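\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\ba}{{\bf a}}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\begin{center}
{\bf LUKACS' THEOREM WITH A SINGLE SHARE:\\ INDEPENDENT POSITIVE VARIABLES WHOSE SUM\\ IS INDEPENDENT OF THE LARGEST SHARE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.5cm}
{\small
\noindent
{\bf Abstract.} By Lukacs' theorem, $n$ independent, positive and non-degenerate random variables are gamma distributed with a common scale if their sum is independent of the vector of their shares in the sum. We find all such variables whose sum is independent of the {\it largest} share. They need not be identically distributed, and neither densities nor moments are assumed. For $n\ge3$ there are two possibilities. Either the variables are gamma with a common scale, or $n-1$ of them have the same gamma distribution and the remaining one has a matching generalized Lindley distribution. For $n=2$ there is exactly one further family. In every case the sum is independent of the whole vector of ranked shares. The proof combines a differential equation for the distribution of the sum with a study of the complex zeros of truncated Laplace transforms.

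\vspace{0.1cm}
{\bf Key words}: characterization of distributions, gamma distribution, Lindley distribution, Lukacs' theorem, sample maximum, non-identically distributed observations, entire functions.

\vspace{0.1cm}
{\bf Mathematics Subject Classification 2020:} 60E05, \ 62E10, \ 62G30
}

\bigskip
{\bf 1. Introduction.} Let $\gamma(a,b)$ denote the {\it gamma distribution} with shape $a>0$ and scale $b>0$, whose density is
\[
f_{a,b}(x)=\frac{x^{a-1}\e^{-x/b}}{\Gamma(a)\,b^a},\quad x>0.
\]
Throughout, $X_1,\ldots,X_n$, $n\ge2$, are {\it independent, positive and non-degenerate} random variables. Their distributions may differ. We put $S=X_1+\cdots+X_n$ and $\overline X_n=S/n$, and call $X_1/S,\ldots,X_n/S$ the {\it shares}.

\smallskip
{\bf Classical result} (Lukacs [16]){\bf :} {\it The mean $\overline X_n$ is independent of the vector of shares if and only if $X_i\sim\gamma(a_i,b)$, $i=1,\ldots,n$, with a common scale $b$.}

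\smallskip
Lukacs treated two variables, and the general case follows by applying his theorem to the pairs $X_i$, $S-X_i$.

Later work showed that for {\it identically distributed} observations the vector of shares can be replaced by one symmetric statistic. Hwang and Hu did this for the coefficient of variation [8], and for the range and Gini's mean difference divided by the mean [9]. Lin and Stoyanov [13] covered the quotient $Z_n/\overline X_n$ for every feasible definite statistic $Z_n$ of degree 1. They assume $n\ge3$ and a positive continuous common density, and ask whether the density assumption can be dropped. These proofs go back to Anosov's theorem [1] on the normal distribution; see also [11], [7].

Thus Lukacs' theorem allows arbitrary distributions but uses all the shares, while the later theorems use one statistic but require a common distribution. We ask what is true with one symmetric statistic {\it and} arbitrary distributions. To our knowledge this has not been determined before. The difficulty is that there are now $n$ unknown measures, and the statistic does not record which observation came from which of them. In the normal case this loss of labels is known to produce new solutions: by Kagan, Laha and Rohatgi [10], the sum and the absolute difference of two independent variables can be independent without the variables being normal.

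We solve the problem completely for the largest share. For $n\ge3$, the conclusion of Lukacs' theorem survives with a single family of exceptions, in which one observation has a generalized Lindley distribution. For $n=2$ there is one more family.

Section 2 introduces the statistic and the families. Section 3 states two theorems and three corollaries. Section 4 contains the lemmas, and Section 5 the proofs of the theorems. Section 6 discusses other statistics.

The symbol $\ind$ denotes independence, and `iff' means `if and only if'.

\bigskip
{\bf 2. The largest share and three families of distributions.} Let $X_{(1)}\le\cdots\le X_{(n)}$ be the order statistics. The {\it ranked shares} are $X_{(1)}/S,\ldots,X_{(n)}/S$, and the {\bf\emph{largest share}} is
\[
V=X_{(n)}/S .
\]
This is Fisher's statistic for testing periodicity [5] and Cochran's statistic for comparing variances [3].

In the terminology of [7] and [13], a {\it feasible definite statistic of degree} 1 has the form $Z_n=U(X_{(1)}-\overline X_n,\ldots,X_{(n)}-\overline X_n)$, where $U$ is continuous, positively homogeneous of degree 1, and positive except at the origin. One example is $Z_n=X_{(n)}-\overline X_n$, for which $Z_n/\overline X_n=nV-1$.

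For $0<p<1$, the {\bf\emph{generalized Lindley distribution}} $L(a,b,p)$ is the mixture $(1-p)\gamma(a,b)+p\,\gamma(a+1,b)$. Its density is
\[
\Big(1-p+\frac{px}{ab}\Big)f_{a,b}(x),\quad x>0 .
\]
See [19]; the original distribution of Lindley [14] has $a=1$. We shall meet the following three families.

\smallskip
\noindent
(G) \ $X_i\sim\gamma(a_i,b)$ for $i=1,\ldots,n$, where $a_1,\ldots,a_n,b>0$.

\smallskip
\noindent
(L) \ One variable has distribution $L(a,b,p)$ and all the others have distribution $\gamma(a,b)$, where $a,b>0$ and $0<p<1$.

\smallskip
\noindent
(H) \ $n=2$, and the densities of $X_1$ and $X_2$ are proportional to
\[
(1+c\,\e^{-\lambda x})f_{a,b}(x)\quad\mbox{and}\quad(1-c\,\e^{-\lambda x})f_{a,b}(x),
\]
where $a,b,\lambda>0$ and $0<|c|\le1$.

\bigskip
{\bf 3. Main results: Theorems 1 and 2 and Corollaries.}

\medskip
{\bf Theorem 1.} {\it Let $n\ge3$, and let $X_1,\ldots,X_n$ be independent, positive and non-degenerate. Then
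\[
\overline X_n\ \ind\ X_{(n)}/\,\overline X_n\quad\Longleftrightarrow\quad {\rm (G)}\mbox{ or }{\rm (L)}\mbox{ holds}.
\]}

{\bf Theorem 2.} {\it Let $X_1,X_2$ be independent, positive and non-degenerate. Then
\[
\overline X_2\ \ind\ X_{(2)}/\,\overline X_2\quad\Longleftrightarrow\quad {\rm (G)},\ {\rm (L)}\mbox{ or }{\rm (H)}\mbox{ holds}.
\]}

{\it Remark} 1. The existence of densities and moments is part of the conclusion. The family (H) has no analogue for $n\ge3$ because an equation $\omega^n=c\ne0$ then has a non-real root; see Step 5 of the proof.

\smallskip
In the first two corollaries the $X_i$ are again independent, positive and non-degenerate.

\smallskip
{\bf Corollary 1.} {\it For $n\ge2$, the following are equivalent:\\
{\rm(i)} \ $\overline X_n$ is independent of the largest share;\\
{\rm(ii)} \ $\overline X_n\ind Z_n/\overline X_n$ for every feasible definite statistic $Z_n$ of degree $1$;\\
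{\rm(iii)} \ $\overline X_n$ is independent of the vector of ranked shares.}

\smallskip
Clearly (iii) implies (ii), and (ii) implies (i). Step 1 of the proof shows that (G), (L) and (H) satisfy (iii), so the theorems close the circle. In particular, they also give the form of Lukacs' theorem for unlabelled data.

\smallskip
{\bf Corollary 2.} {\it Let $n\ge3$ and $\overline X_n\ind V$. Then {\rm(G)} holds under any one of the following conditions:\\
{\rm(i)} \ the $X_i$ have equal means (for example, they are identically distributed);\\
{\rm(ii)} \ no $n-1$ of the $X_i$ have the same distribution;\\
{\rm(iii)} \ $\overline X_n$ has a gamma distribution;\\
{\rm(iv)} \ $\overline X_n$ is independent of the index $J$ of the largest observation.}

\smallskip
We have to exclude (L). Under (L), with $X_1\sim L(a,b,p)$, the means are $(a+p)b$ and $ab$, and $S\sim L(na,b,p)$. So (i), (ii) and (iii) fail. Given $S=s$, the shares follow a mixture of the Dirichlet distributions with parameters $(a+1,a,\ldots,a)$ and $(a,\ldots,a)$, and the weight of the first is strictly increasing in $s$. These two distributions give the event $\{J=1\}$ the probabilities ${\bf E}V>1/n$ and $1/n$. So (iv) fails too.

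Part (iv) says that, for $n\ge3$, the hypothesis of Lukacs' theorem is needed only for the size and the position of the largest share, taken one at a time.

\smallskip
{\bf Corollary 3.} {\it Let $\xi=(\xi_1,\ldots,\xi_n)$, $n\ge3$, have independent coordinates with even densities which are continuous and positive at $0$. Then $\|\xi\|_2\ind\|\xi\|_\infty/\|\xi\|_2$ iff, for some $\sigma>0$ and $0\le p<1$, one coordinate has density
\[
\Big(1-p+\frac{px^2}{\sigma^2}\Big)\frac{\e^{-x^2/(2\sigma^2)}}{\sigma\sqrt{2\pi}},\quad x\in\R,
\]
and all the others are normal $N(0,\sigma^2)$.}

\smallskip
Apply Theorem 1 to $X_i=\xi_i^2$. The condition at $0$ forces the shape parameters in (G) and (L) to equal $1/2$.

\bigskip
{\bf 4. Two identities and auxiliary lemmas.} In this section $n\ge2$, unless stated otherwise. We need to allow infinite measures. Let $\mu_1,\ldots,\mu_n$ be measures on $(0,\infty)$ with
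\[
0<F_i(w):=\mu_i(0,w]<\infty\quad\mbox{for all } w>0 .
\]
Let $h=\mu_1*\cdots*\mu_n$, and let $\eta_i$ be the same convolution with $\mu_i$ omitted. We call the family {\bf\emph{admissible}} if the image of $\mu_1\otimes\cdots\otimes\mu_n$ under $(S,V)$ is the product of $h$ and a probability distribution on $[1/n,1]$, whose distribution function we denote by $G$. Replacing each $\mu_i(\dd x)$ by $C_i\e^{\lambda x}\mu_i(\dd x)$, with $C_i>0$ and $\lambda\in\R$, is called {\it tilting}. It preserves admissibility and $G$.

For $w>0$ and complex $z$, put
\[
\Phi_i(w,z)=\int_{(0,w]}\e^{-zx/w}\mu_i(\dd x),\qquad \psi_a(z)=\int_0^1t^{a-1}\e^{-zt}\dd t .
\]
The maximum is at most $w$ iff all the observations are. Hence an admissible family satisfies
\[
\prod_{i=1}^n\Phi_i(w,z)=\int\e^{-zs/w}\,G(w/s)\,h(\dd s).\tag{1}
\]
An observation which exceeds the sum of the others is the unique maximum. Hence the distribution of $(X_{(n)},S-X_{(n)})=(SV,S(1-V))$ coincides with
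\[
\sum_{i=1}^n\mu_i(\dd x)\,\eta_i(\dd y)\quad\mbox{on the sector }0<y<x.\tag{2}
\]

Let $\cE$ be the complex linear span of $\mu_1,\ldots,\mu_n$. For $\varphi\in C_c^\infty(0,\infty)$, write $\varphi\perp\cE$ if $\int\varphi\,\dd\mu_i=0$ for all $i$. By linear algebra, a Schwartz distribution on $(0,\infty)$ which annihilates every $\varphi\perp\cE$ belongs to $\cE$. We identify absolutely continuous measures with their densities.

We shall twice use Landau's theorem: if the Laplace transform of a positive measure on a half-line has a finite abscissa of convergence, then that real point is a singularity of the transform ([18], Chapter II).

\medskip
{\bf Lemma 1.} {\it For an admissible family of probability measures, $h$ has a real-analytic density $s^{A-1}\ell(s)$ on $(0,\infty)$, with $A>0$. There are $c>0$ and an integer $q\ge0$ such that, as $s\to0$,
\[
\ell(s)\sim c\,|\log s|^q\quad\mbox{and}\quad s^j\ell^{(j)}(s)=o(\ell(s)),\ \ j\ge1 .
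\]}
\indent{\it Proof.} Let the $X_i$ have distributions $\mu_i$, and put $T=1-V$ and $Y=S-X_{(n)}=ST$. We study $g(z)={\bf E}\,T^{-z}$.

(a) {\it The abscissa of $g$ is finite.} Choose $\delta,c_0>0$ with $\mu_i(2\delta,\infty)\ge c_0$ for all $i$. Put $\eta(w)=\sum_i\eta_i(0,w]>0$. For $w<\delta$, (2) and the independence of $S$ and $T$ give
\begin{gather*}
c_0\,\eta(w)\le{\bf P}(X_{(n)}>2\delta,\ Y\le w)\le{\bf P}(T\le w/(2\delta)),\\
{\bf P}(T\le w/\delta)\,{\bf P}(S\le\delta)\le{\bf P}(Y\le w)\le\eta(w).
\end{gather*}
Thus $0<{\bf P}(T\le2t)\le C\,{\bf P}(T\le t)$ for $t<1/2$, and ${\bf P}(T\le t)$ is bounded below by a multiple of a power of $t$. So the abscissa of convergence $\sigma$ of $g$ lies in $[0,\infty)$.

(b) {\it Continuation of $g$.} Let $\varphi\perp\cE$ be supported in $[x_0,x_1]\subset(0,\infty)$, and consider ${\bf E}[\varphi(X_{(n)})Y^{-z}]$ for $\re z<0$. By (2), the event $\{Y<x_0\}$ contributes nothing. On the rest, $x_0\le Y\le nx_1$. So this expectation extends to an entire function.

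It also equals ${\bf E}[\varphi(S-ST)S^{-z}T^{-z}]$, and only $x_0\le S\le nx_1$ contributes. Expand $\varphi(S-ST)$ by Taylor's formula, with remainder $O(T^N)$, and use the independence. With $D=\dd/\dd s$, we find that
\[
\sum_{k=0}^{N-1}\frac{g(z-k)}{k!}\,\big\langle D^k(s^{k-z}h),\varphi\big\rangle\quad\mbox{extends holomorphically to }\re z<\sigma+N.\tag{3}
\]
The support of $h$ is infinite, because it accumulates at $0$. Hence we may choose $\varphi\perp\cE$ with $\varphi h\ne0$. Then $\langle s^{-z}h,\varphi\rangle$ is a non-zero entire function, and induction on $N$ in (3) continues $g$ meromorphically to the whole plane. By Landau's theorem, $\sigma$ is a pole.

(c) {\it A differential equation.} Consider the poles of $g$ at the points $\sigma+m$, $m=0,1,\ldots$ If the order at $\sigma+m$ exceeds all the earlier orders, the leading Laurent coefficient in (3) shows that $s^{-\sigma-m}h\in\cE$. These measures are linearly independent for different $m$, so this happens at most $n$ times. The orders therefore have a maximum $\nu\ge1$.

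Let $\beta$ be the first of these points with order $\nu$. Let $g_j$ be the coefficient of $(z-\beta-j)^{-\nu}$ in the expansion of $g$ at $\beta+j$, so that $g_0\ne0$. Put $u=s^{-\beta}h$. The coefficient of $(z-\beta-m)^{-\nu}$ in (3) gives, for every $m\ge0$,
\[
e_m:=\sum_{k=0}^m\frac{g_{m-k}}{k!}\,D^k(s^{k-m}u)=s^{-m}Q_m(sD)u\ \in\ \cE,\tag{4}
\]
where $Q_m(\rho)=\sum_{k=0}^mg_{m-k}\binom{\rho+k-m}{k}$ is a polynomial of degree exactly $m$.

The elements $e_0,\ldots,e_n$ are linearly dependent, and $e_0\ne0$. Hence, for some $1\le M\le n$,
\[
Q_M(sD)u+\sum_{m<M}c_m\,s^{M-m}Q_m(sD)u=0 .
\]
This equation has no singular point in $(0,\infty)$ and has at worst a regular singular point at $0$. So $u$ is real-analytic, and it is a finite sum of terms $s^\rho(\log s)^k\phi(s)$ with $\phi$ analytic at $0$ ([4], Chapter 4).

(d) {\it The origin.} Collecting the leading terms, we have
\[
u(s)=(\log s)^q\Big[\sum_l d_l\,s^{\rho_l}+o(s^{\rho_*})\Big],\quad s\to0,
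\]
where $d_l\ne0$ and the $\rho_l$ are distinct, with common real part $\rho_*$. The expansion can be differentiated, so
\[
e_m(s)=s^{-m}(\log s)^q\Big[\sum_ld_l\,Q_m(\rho_l)\,s^{\rho_l}+o(s^{\rho_*})\Big].
\]
By (4), $e_m$ is integrable at $0$. This forces $Q_m(\rho_l)=0$ for all $l$ and all $m\ge\rho_*+1$. On the other hand, as formal power series in $t$,
\[
\sum_{m\ge0}Q_m(\rho)\,t^m=(1+t)^\rho\sum_{j\ge0}g_j\Big(\frac t{1+t}\Big)^j .
\]
For $\rho=\rho_l$ this is a non-zero polynomial. Hence $(1+t)^{\rho_l-\rho_{l'}}$ is rational, and $\rho_l-\rho_{l'}$ is an integer. As the real parts agree, there is only one $\rho_l$, and it is real because $u\ge0$. The lemma follows with $A=\beta+\rho_*+1$, which is positive because $h$ is integrable. \ $\qed$

\medskip
The next lemma separates the $n$ measures. Its use of Hadamard's factorization is familiar from the decomposition theory of distributions [15].

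\smallskip
{\bf Lemma 2.} {\it Let $\nu_1,\ldots,\nu_k$ be locally finite measures on $[0,\infty)$. Suppose that, for a constant $A$ and an entire function $\Psi$ with $\Psi(0)>0$,
\[
\prod_{i=1}^k\int_{[0,t]}\e^{-zx/t}\nu_i(\dd x)=t^A\,\Psi(z)\quad\mbox{for all }t>0\mbox{ and all }z.
\]
Then $\nu_i[0,t]=C_it^{a_i}$, where $C_i>0$, $a_i\ge0$ and $\sum_ia_i=A$.}

\smallskip
{\it Proof.} The functions $N_i(t)=\nu_i[0,t]$ are nondecreasing, and their product is positive and continuous. So each is positive and continuous for $t>0$. Let $\chi_t(z)$ be the $i$th factor divided by $N_i(t)$. It is continuous in $(t,z)$, and it is the Laplace transform of a probability distribution on $[0,1]$ whose support contains $0$.

The zeros of $\chi_t$ lie in the zero set of $\Psi$, which is discrete and does not depend on $t$. By the argument principle, their multiplicities are continuous in $t$, hence constant. Hadamard's theorem gives $\chi_t(z)=\e^{-\beta(t)z}\chi_1(z)$, with $\beta(t)$ real. The two distributions are thus translates with the same left endpoint, so they coincide. This means that $N_i(ut)/N_i(t)=N_i(u)/N_i(1)$ for $0<u\le1$ and $t>0$. Therefore $N_i$ is a multiple of a power. \ $\qed$

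\medskip
For $\ba=(a_1,\ldots,a_n)\in(0,\infty)^n$, write $A=\sum_ia_i$, and similarly $A'$ for $\ba'$. Let $G_\ba$ be the distribution function of the largest coordinate of a Dirichlet vector with parameter $\ba$. On $(1/2,1)$ it has density $K_\ba(v,1-v)$, where
\[
K_\ba(x,y)=\sum_{i=1}^n\frac{x^{a_i-1}y^{A-a_i-1}}{B(a_i,A-a_i)}
\]
and $B$ is the beta function. The function $K_\ba$ determines $\ba$ up to order. By homogeneity and analyticity,
\[
G_{\ba'}=G_\ba\quad\Longrightarrow\quad K_{\ba'}(x,y)=(x+y)^{A'-A}K_\ba(x,y).\tag{5}
\]
Call a vector {\it exceptional} if it is a permutation of $(\alpha+1,\alpha,\ldots,\alpha)$ for some $\alpha>0$. Symmetrizing the corresponding Dirichlet density gives the one with parameter $(\alpha,\ldots,\alpha)$. Thus
\[
G_{(\alpha+1,\alpha,\ldots,\alpha)}=G_{(\alpha,\ldots,\alpha)}.\tag{6}
\]

{\bf Lemma 3.} {\it Consider an admissible family for which $h$ has an almost everywhere positive density. Suppose that $h(0,w]$ is regularly varying with index $A>0$ as $w\to0$, or as $w\to\infty$. Then $G=G_\ba$ for some $\ba\in(0,\infty)^n$ with sum $A$, and each $F_i$ is continuous and regularly varying with index $a_i$ at the same end. At that end, locally uniformly in $z$,
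\[
\Phi_i(w,z)/F_i(w)\to a_i\,\psi_{a_i}(z).\tag{7}
\]}
\indent{\it Proof.} By (1) with $z=0$, the product of the $F_i$ is continuous, and hence so is each $F_i$.

Let $v_0$ be the left endpoint of $G$, and let $r_i(w)$ be the right endpoint of the restriction of $\mu_i$ to $(0,w]$. Comparing supports in (1) gives $\sum_ir_i(w)=w/v_0$. So the nondecreasing functions $r_i$ have no jumps, and the supports of the $\mu_i$ have no gaps. Hence $r_i(w)=w$ for small $w$, and $v_0=1/n$.

Now replace $w$ by $tw$ in (1) and divide by $h(0,w]$. By regular variation, the right side tends to
\[
A\int_0^\infty\e^{-zs/t}G(t/s)\,s^{A-1}\dd s=:t^A\Psi(z).
\]
In particular, $\prod_iF_i(tw)/F_i(w)\to t^A$. By monotonicity, each of these ratios is bounded for fixed $t$. By Helly's theorem, any sequence of values of $w$ tending to the given end has a subsequence along which $F_i(tw)/F_i(w)\to N_i(t)$ for all $i$ and $t>0$. The $N_i$ are continuous, since their product is $t^A$. They define measures on $[0,\infty)$ which satisfy the hypothesis of Lemma 2 with $\Psi/\Psi(0)$. Thus $N_i(t)=t^{a_i}$, with $a_i\ge0$ and $\sum_ia_i=A$.

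By uniqueness of Laplace transforms, the limiting identity says that $G$ is the distribution function of the largest coordinate of a Dirichlet vector whose parameters are the positive $a_i$. If some $a_i$ were zero, we would have $v_0\ge1/(n-1)$. So all the $a_i$ are positive, and $G=G_\ba$.

By (5), only finitely many vectors $\ba$ can arise in this way. The function $w\mapsto(F_i(2w)/F_i(w))_{i\le n}$ is continuous, is bounded near the given end, and has finitely many limit points there. Therefore it converges, and $\ba$ does not depend on the subsequence. This gives the regular variation and (7). \ $\qed$

\medskip
Given $\ba$, put $k_i=\max_ja_j-a_i$. Let $I$ be the set of those $i$ for which $k_i$ is an integer, and let $r=\max_{i\in I}k_i$. Up to a common monomial factor, the terms of $K_\ba$ with $i\in I$ form the homogeneous polynomial
\[
\Pi_\ba(x,y)=\sum_{i\in I}\frac{x^{r-k_i}y^{k_i}}{B(a_i,A-a_i)} .
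\]

{\bf Lemma 4.} {\it Let $n\ge3$.\\
{\rm(i)} \ If $\ba$ is not exceptional, then $\Pi_\ba(1,-1)>0$.\\
{\rm(ii)} \ If $G_{\ba'}=G_\ba$ and $d=A'-A$ is a positive integer, then $d=1$, $\ba=(\alpha,\ldots,\alpha)$ for some $\alpha$, and $\ba'$ is a permutation of $(\alpha+1,\alpha,\ldots,\alpha)$.}

\smallskip
{\it Proof.} (i) Let $a_1$ be the largest coordinate. If $i\in I$ and $k_i\ge1$, then $a_i<A-a_1$ because $n\ge3$. Therefore
\[
\frac{B(a_1,A-a_1)}{B(a_i,A-a_i)}=\prod_{j=0}^{k_i-1}\frac{a_i+j}{A-a_1+j}\le\frac{a_i}{A-a_1},
\]
with equality only for $k_i=1$. The numbers $a_i/(A-a_1)$, $i\ne1$, add up to $1$. So the term $i=1$ of $\Pi_\ba(1,-1)$ strictly outweighs all the negative terms together, unless $k_i=1$ for every $i\ne1$.

(ii) Group the terms in (5) by the exponent of $x$ modulo $1$. This shows that $x+y$ divides $\Pi_{\ba'}$. By (i), $\ba'$ is exceptional, with some parameter $\alpha$. By (6), $G_{(\alpha,\ldots,\alpha)}=G_\ba$, and $n\alpha-A=d-1$. Since $(\alpha,\ldots,\alpha)$ is not exceptional, the same argument shows that $d-1=0$. Then (5) gives $\ba=(\alpha,\ldots,\alpha)$. \ $\qed$

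\medskip
{\bf Lemma 5.} {\it For $a>0$, the function $\psi_a$ has infinitely many zeros. They are simple, and $\psi_{a+1}$ does not vanish at them. If $a'>0$ and $a'\ne a$, then $\psi_a$ and $\psi_{a'}$ have only finitely many common zeros.}

\smallskip
{\it Proof.} With finitely many zeros, $\psi_a$ would be a polynomial times an exponential, which is the transform of a Schwartz distribution supported at one point. Next, $-\psi_a'(z)=\psi_{a+1}(z)=(a\psi_a(z)-\e^{-z})/z$ does not vanish at a zero of $\psi_a$. Finally, the expansion of the incomplete gamma function ([17], \S8.11) gives
\[
z\,\e^z\psi_a(z)=\Gamma(a)\,\e^zz^{1-a}-1+O(1/z),\quad |z|\to\infty,\ |\arg z|\le\pi .
\]
So $\Gamma(a)|\e^z||z|^{1-a}\to1$ along the zeros. This cannot hold for two values of $a$ along one unbounded sequence. \ $\qed$

\medskip
The last lemma attaches a regularized total mass to a measure $\mu$ of polynomial growth. For large $\re\zeta$, put
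\[
\M_\mu(\zeta)=\int\max(x,1)^{-\zeta}\mu(\dd x)=\zeta\int_1^\infty\mu(0,w]\,w^{-\zeta-1}\dd w .\tag{8}
\]
We also continue $\psi_\zeta(z)=\sum_{k\ge0}(-z)^k/(k!(\zeta+k))$ in $\zeta$. The function $\psi_\zeta(z)-1/\zeta$ is holomorphic for $\re\zeta>-1$.

\smallskip
{\bf Lemma 6.} {\it Let $F_i$ have polynomial growth, and let $z_0$ be a complex number. There is a function $R$, holomorphic for $\re\zeta>-1$, such that for large $\re\zeta$
\[
\psi_\zeta(z_0)\,\M_{\mu_i}(\zeta)=\int_1^\infty\Phi_i(w,z_0)\,w^{-\zeta-1}\dd w+R(\zeta).\tag{9}
\]
If $\Phi_i(w,z_0)=O(w^{-\varepsilon})$ as $w\to\infty$ for some $0<\varepsilon<1$, then $\M_{\mu_i}$ extends meromorphically to $\re\zeta>-\varepsilon$, and $\M_{\mu_i}(0)=0$.}

\smallskip
{\it Proof.} By Fubini's theorem, the integral in (9) equals
\[
\int_{(0,1]}\psi_\zeta(z_0x)\,\mu_i(\dd x)+\psi_\zeta(z_0)\int_{(1,\infty)}x^{-\zeta}\mu_i(\dd x).
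\]
So (9) holds with $R(\zeta)=\int_{(0,1]}[\psi_\zeta(z_0)-\psi_\zeta(z_0x)]\,\mu_i(\dd x)$. Under the extra hypothesis, the right side of (9) is holomorphic for $\re\zeta>-\varepsilon$, while $\psi_\zeta(z_0)$ has a pole at $\zeta=0$. \ $\qed$

\bigskip
{\bf 5. Proofs of Theorems 1 and 2.}

{\it Proof of Theorem 1.} Steps 1, 2 and 6 are valid also for $n=2$.

\smallskip
{\it Step 1. Sufficiency.} Under (G), the classical result applies. Under (L) or (H), average the joint density over the permutations of its arguments. This does not change the distribution of the order statistics. The result is proportional to $\Lambda(x_1+\cdots+x_n)\prod_jx_j^{a-1}$, where
\[
\Lambda(s)=\Big(1-p+\frac{ps}{nab}\Big)\e^{-s/b}\quad\mbox{or}\quad\Lambda(s)=(1-c^2\e^{-\lambda s})\,\e^{-s/b},
\]
respectively. Under a density of this form, the sum is independent of the shares. Hence in all three cases $S$ is independent of the vector of ranked shares.

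\smallskip
{\it Step 2. Necessity: the distribution of $V$.} Suppose that $S\ind V$, and let $\mu_i$ be the distribution of $X_i$. Choose points $0<x_i<x_i'$ in the support of each $\mu_i$, and let $x_j'$ be the largest of them. Keeping the $j$th coordinate at $x_j'$ and moving the others from $x_i$ to $x_i'$ changes the sum but not the maximum. So $V$ is non-degenerate.

Let $l_i$ be the left endpoint of $\mu_i$, and let $l=\sum_il_i$. If $l>0$, then conditioning on $S\le l+\varepsilon$ and letting $\varepsilon\to0$ shows that $V=\max_il_i/l$ almost surely. Hence all $l_i=0$, and the family is admissible.

By Lemma 1 and Lemma 3 at the origin, $G=G_\ba$ for some $\ba$. If $\ba$ is exceptional, we replace it by $(\alpha,\ldots,\alpha)$, using (6). From now on $\ba$ is not exceptional, and $A=\sum_ia_i$. Define a real-analytic function $H\ge0$ on $(0,\infty)$ by
\[
h(s)=\frac{\Gamma(a_1)\cdots\Gamma(a_n)}{\Gamma(A)}\,s^{A-1}H(s).
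\]
Then $(S,V)$ has the same distribution as under the density $H(\sum_jx_j)\prod_jx_j^{a_j-1}$. So (1) becomes
\[
\prod_{i=1}^n\int_{(0,w]}\e^{-\theta x}\mu_i(\dd x)=\int_{(0,w]^n}\e^{-\theta\sum_jx_j}\,H\Big(\sum_jx_j\Big)\prod_jx_j^{a_j-1}\,\dd x\tag{10}
\]
for all $w>0$ and complex $\theta$.

The measure (2) has a density proportional to $H(x+y)K_\ba(x,y)$. Thus, for $\varphi\perp\cE$,
\[
\int\varphi(x)\,H(x+y)\,K_\ba(x,y)\,\dd x=0\tag{11}
\]
for small $y>0$, and by analyticity for all $y>0$. In other words, the function $x\mapsto H(x+y)K_\ba(x,y)$ belongs to $\cE$ for every $y>0$. Tilting multiplies $H(s)$ by $C\e^{\lambda s}$ and preserves (10) and (11).

\smallskip
{\it Step 3. The function $H$ is an exponential polynomial.} The $i$th term of $K_\ba$ contributes to (11) the power $y^{A-a_i-1}$ times a function analytic at $y=0$. Terms whose exponents are different modulo $1$ cannot cancel. Keeping the class of the largest $a_i$, we see that the functions $x\mapsto\Pi_\ba(x,y)H(x+y)$, $y>0$, span a finite-dimensional space. So $\Pi_\ba(x,y)H(x+y)$ is a finite sum of products $u(x)v(y)$ of analytic functions.

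Apply $(\partial_x-\partial_y)^r$, where $r$ is the degree of $\Pi_\ba$. The result is $r!\,\Pi_\ba(1,-1)H(x+y)$. By Lemma 4(i), $H(x+y)$ is itself a finite sum of such products. This is the equation of Levi-Civita [12]. Differentiating it in $y$ shows that the derivatives of $H$ are linearly dependent. Hence
\[
H(s)=\sum_\lambda P_\lambda(s)\,\e^{-\lambda s},
\]
with finitely many distinct complex $\lambda$ and non-zero polynomials $P_\lambda$. We tilt so that the smallest real part of the $\lambda$ is $0$, and keep the notation $\mu_i$ for the tilted measures.

\smallskip
{\it Step 4. The dominant part of $H$.} As in Anosov's method (compare [13], Remark 3), we expand near the diagonal. Here the expansion gives an inequality instead of an equation.

Let $f_i=F_i'$, which exists almost everywhere. Put $\theta=-\tau$ in (10), multiply by $\tau^n\e^{-n\tau w}$, and let $\tau\to\infty$. For almost all $w$ we obtain
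\[
f_1(w)\cdots f_n(w)=H(nw)\,w^{A-n}=:f(w)^n .
\]
So each $f_i$ is positive almost everywhere. The convolution of the functions $\min(f_i,1)$ is then continuous and positive on $(0,\infty)$, and it is at most $h$. Hence $H>0$ on $(0,\infty)$.

By H\"older's inequality, the left side of (10) is at least $(\int_0^w\e^{\tau x}f(x)\dd x)^n$. Let $\pi(x)$ be the average of $\prod_jx_j^{a_j-1}$ over the permutations of the $x_j$. Then
\[
\int_{(0,w]^n}\e^{\tau\sum_jx_j}\Big[H\Big(\sum_jx_j\Big)\pi(x)-\prod_jf(x_j)\Big]\dd x\ \ge\ 0 .\tag{12}
\]
The two terms in brackets are smooth, symmetric and equal on the diagonal. With $\bar x=\sum_jx_j/n$, Taylor's formula shows that near the diagonal their ratio is
\[
1+\kappa(\bar x)\sum_j(x_j-\bar x)^2+O\Big(\sum_j|x_j-\bar x|^3\Big),\qquad\kappa(w)=-\frac n2(\log H)''(nw)+\frac{C_0}{w^2}.
\]
The constant $C_0$ comes from the scale-invariant function $\pi(x)/\prod_jx_j^{A/n-1}$, and $C_0=0$ when all $a_j$ are equal. Substituting $x_j=w-t_j/\tau$, we find that the integral in (12) is
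\[
\e^{n\tau w}\tau^{-n-2}\big[(n-1)f(w)^n\kappa(w)+o(1)\big],\quad\tau\to\infty .
\]
So $\kappa\ge0$. Consequently $s^{C_1}H(s)$ is log-concave for some $C_1\ge0$, and we may take $C_1=0$ when all $a_j$ are equal.

Let $d$ be the largest degree of a $P_\lambda$ with $\re\lambda=0$. Then $H(s)=s^d(\Theta(s)+o(1))$ as $s\to\infty$, where $\Theta$ is a non-zero finite trigonometric sum, hence almost periodic. The log-concave function $s^{C_1}H(s)$ does not decay exponentially, so it is nondecreasing. It follows that $\Theta$ is nondecreasing, and so constant. We normalize it to be $1$.

Now Lemma 3 applies at infinity. Each $F_i$ is regularly varying there with an index $a_i'$, where $G_{\ba'}=G_\ba$ and $A'=A+d$. In particular $F_i(w)=w^{a_i'+o(1)}$; see [2]. By (5) and Lemma 4(ii), after renumbering, only two cases are possible:

\smallskip
\noindent
{\it Case} I: \ $\ba'=\ba$ and $H(s)=1+H_*(s)$;

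\noindent
{\it Case} II: \ $\ba=(\alpha,\ldots,\alpha)$, \ $\ba'=(\alpha+1,\alpha,\ldots,\alpha)$ and $H(s)=s+s_0+H_*(s)$.

\smallskip
\noindent
Here $H_*$ collects the terms with $\re\lambda>0$. In Case II, the term $s_0$ is at first a trigonometric sum $\Theta_0(s)$. But there $C_1=0$, so $HH''\le(H')^2=O(1)$. This gives $\Theta_0''\le0$, and $\Theta_0$ is indeed constant.

\smallskip
{\it Step 5. The remainder $H_*$ vanishes.} We first prove:
\[
\mbox{$\M_{\mu_i}$ is meromorphic on a half-plane $\re\zeta>-\varepsilon$, and $\M_{\mu_i}(0)=0$},\tag{13}
\]
for all $i$ in Case I, and for all $i\ge2$ in Case II.

Let $c=\int_{(0,\infty)^n}H_*(\sum_jx_j)\prod_jx_j^{a_j-1}\dd x$, a real number. Take $\theta=z/w$ in (10). As $w\to\infty$, locally uniformly in $z$,
\[
\prod_{j=1}^n\Phi_j(w,z)=c+O(1/w)+\begin{cases}w^A\prod_j\psi_{a_j}(z)&\mbox{(I)},\\[1mm] w^{n\alpha}\,\psi_\alpha(z)^{n-1}\big[nw\,\psi_{\alpha+1}(z)+s_0\psi_\alpha(z)\big]&\mbox{(II)}.\end{cases}\tag{14}
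\]
Let $z_0$ be a zero of $\psi_{a_i'}$. By (7), Lemma 5 and Hurwitz's theorem, for large $w$ the function $\Phi_i(w,\cdot)$ has exactly one zero $z_i(w)$ in a small fixed disc around $z_0$. This zero is continuous in $w$ and tends to $z_0$. Also by (7),
\[
\Phi_i(w,z_0)=-a_i'\,F_i(w)\,\psi_{a_i'}(z_i(w))\,(1+o(1)).\tag{15}
\]
The left side of (14) vanishes at $z_i(w)$. There are four possibilities.

(a) {\it Case} I, {\it with the $a_j$ not all equal.} By Lemma 5, choose $z_0$ so that $\psi_{a_j}(z_0)\ne0$ whenever $a_j\ne a_i$. Let $m$ be the number of $j$ with $a_j=a_i$. Then (14) gives $\psi_{a_i}(z_i(w))=O(w^{-A/m})$. Since $A/m>a_i$, (15) and Lemma 6 yield (13).

(b) {\it Case} II, {\it with $i\ge2$.} Since $\psi_{\alpha+1}(z_0)\ne0$, (14) gives $\psi_\alpha(z_i(w))=O(w^{-(n\alpha+1)/(n-1)})$. Since $(n\alpha+1)/(n-1)>\alpha$, (13) follows as before.

(c) {\it Case} I, {\it with all $a_j=\alpha$ and $c=0$.} Now $\psi_\alpha(z_i(w))=O(w^{-\alpha-1/n})$, and (13) follows again.

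(d) {\it Case} I, {\it with all $a_j=\alpha$ and $c\ne0$.} We show that this cannot occur. In the local coordinate $\xi=w^\alpha\psi_\alpha(z)$ near $z_0$, the product (14) is $\xi^n+c+O(1/w)$. By continuity in $w$, each $w^\alpha\psi_\alpha(z_i(w))$ converges to a root of $\xi^n=-c$. By Hurwitz's theorem, every root is obtained. Since $n\ge3$, for some $i$ the limit is a {\it non-real} number $\omega$. For this $i$, (15) reads
\[
\Phi_i(w,z_0)=-\omega\,\alpha\,w^{-\alpha}F_i(w)\,(1+o(1)).
\]
As $w^{-\alpha}F_i(w)=w^{o(1)}$, (9) continues $\M_{\mu_i}$ meromorphically to $\re\zeta>0$. The continuation is real on the real axis. Consider
\[
W(\zeta)=\alpha\int_1^\infty w^{-\alpha}F_i(w)\,w^{-\zeta-1}\dd w=\frac{\alpha\,\M_{\mu_i}(\alpha+\zeta)}{\alpha+\zeta},
\]
where we used (8). This integral has abscissa of convergence $0$, and $W$ is meromorphic near $0$. By Landau's theorem, $0$ is a pole, so $W(\zeta)\to+\infty$ as $\zeta\downarrow0$. Hence the right side of (9) is $-\omega W(\zeta)(1+o(1))$. Since $\zeta\psi_\zeta(z_0)\to1$, we get
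\[
\frac{\M_{\mu_i}(\zeta)}{\zeta\,W(\zeta)}\to-\omega\quad\mbox{as }\zeta\downarrow0 .
\]
The left side is real, a contradiction. This proves (13).

Suppose now that $H_*$ contains a term $P_\lambda(s)\e^{-\lambda s}$, and let $a_*=\min_ja_j$. Write $H(x+y)K_\ba(x,y)$ as a finite combination of distinct functions $y^\rho\e^{-\lambda'y}$. These are linearly independent, so by (11) all the coefficients, as functions of $x$, belong to $\cE$. For $\lambda'=\lambda$ the largest $\rho$ is $\deg P_\lambda+A-a_*-1$, and its coefficient is a non-zero multiple of
\[
e(x)=x^{a_*-1}\e^{-\lambda x}.
\]
Thus $e=\sum_ic_i\mu_i$ for some constants $c_i$. In Case II we have $c_1=0$, because $e$ is integrable and $F_1$ grows faster than the other $F_i$. So (13) gives $\M_e(0)=0$. But $\M_e$ is entire, and
\[
\M_e(0)=\int_0^\infty e(x)\,\dd x=\Gamma(a_*)\,\lambda^{-a_*}\ne0 .
\]
This contradiction shows that $H_*=0$.

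\smallskip
{\it Step 6. Identification.} In Case I we have $H=1$, so $\prod_i\Phi_i(w,z)=w^A\prod_i\psi_{a_i}(z)$ for all $w>0$. By Lemma 2, each $F_i$ is a multiple of a power. The exponents are positive, since $F_i(0+)=0$.

In Case II we have $H(s)=s+s_0$, and $s_0\ge0$ since $H\ge0$. The measure (2) has density proportional to $(x+y+s_0)\,x^{\alpha-1}y^{(n-1)\alpha-1}$. Integrate it over $w<x\le2w$, divide by $\mu_1(w,2w]$, and let $w\to\infty$. Since $F_1$ has index $\alpha+1$ and the other $F_i$ have index $\alpha$, only the term $i=1$ of (2) remains. Hence $\eta_1$ has density proportional to $y^{(n-1)\alpha-1}$.

Taking Laplace transforms in $\mu_1*\eta_1=h$, we find that $\mu_1$ has density proportional to $(nx+s_0)\,x^{\alpha-1}$. So $\Phi_1(w,z)$ is a constant multiple of $w^\alpha[nw\,\psi_{\alpha+1}(z)+s_0\psi_\alpha(z)]$. Dividing (10) by this factor leaves
\[
\prod_{i=2}^n\Phi_i(w,z)=C\,w^{(n-1)\alpha}\,\psi_\alpha(z)^{n-1}.
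\]
By Lemma 2, $F_2,\ldots,F_n$ are multiples of powers, and we know that their index is $\alpha$.

Finally we undo the tilting. This multiplies each density by a constant and by a common exponential factor. The latter must be $\e^{-x/b}$ with $b>0$, because the original measures are finite. We obtain (G) in Case I and in Case II with $s_0=0$, and (L) in Case II with $s_0>0$. Theorem 1 is proved. \ $\qed$

\medskip
{\it Proof of Theorem 2.} Sufficiency was shown in Step 1. For necessity we start from Step 2, and use $\dim\cE\le2$. Let $k=|a_1-a_2|$. Since $\ba$ is not exceptional, $k\ne1$. By (11), the functions $x\mapsto(x^k+y^k)H(x+y)$, $y>0$, span a space $\cE_0$ of dimension at most $2$. It contains all the coefficients of their expansion at $y=0$.

If $k$ is not an integer, $\cE_0$ contains $H$, $H'$, $x^kH$ and $x^kH'$. It is spanned by $H$ and $x^kH$. So $H'=(c_1+c_2x^k)H$, and $x^kH'\in\cE_0$ forces $c_2=0$.

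If $k\ge2$ is an integer, $\cE_0$ contains $x^kH$, $x^kH'$ and $H+x^kH^{(k)}/k!$. Here $H$ is a multiple of the function $\ell$ of Lemma 1. As $x\to0$, the first two functions are therefore $o(H)$, while the third is asymptotic to $H$. So the first two are linearly dependent.

In both cases $H$ is an exponential. Tilting and Step 6 give (G).

Let $k=0$ and $\ba=(\alpha,\alpha)$. Then $H$, $H'$ and $H''$ are linearly dependent. Since $H\ge0$, it has one of the forms
\[
C\e^{-\lambda s},\qquad C(s+s_0)\,\e^{-\lambda s},\qquad C_1\e^{-\lambda_1s}+C_2\e^{-\lambda_2s},
\]
with real exponents, $\lambda_1<\lambda_2$ and $C_1C_2\ne0$. The first form gives (G). For the second, tilt to $H(s)=s+s_0$. By Lemma 3, (5) and (6), the indices at infinity are $\alpha+1$ and $\alpha$. Step 6 then gives (G) or (L).

For the third form, put $u_j(x)=x^{\alpha-1}\e^{-\lambda_jx}$. By (11), $u_1$ and $u_2$ span $\cE$. Write $\mu_1=p_1u_1+p_2u_2$ and $\mu_2=q_1u_1+q_2u_2$. Comparing coefficients in (2) gives $p_1q_1\ne0$, $p_2q_2\ne0$ and $p_1q_2+p_2q_1=0$. So the densities are proportional to $u_1+cu_2$ and $u_1-cu_2$, with $c\ne0$ real. Nonnegativity gives $|c|\le1$, and integrability gives $\lambda_1>0$. This is (H). \ $\qed$

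\bigskip
{\bf 6. Final comments and two conjectures.} By Corollary 1, the families (G) and (L) make $\overline X_n$ independent of {\it every} symmetric scale-invariant statistic. So no such statistic can have fewer solutions than the largest share. Some have more.

For example, let $n\ge3$ and $X_i\sim\gamma(a_i,b)$ for $i\ge2$, with $a_2,\ldots,a_n$ not all equal. Let $X_1\sim L(a_1,b,p)$, where $a_1$ is the average of $a_2,\ldots,a_n$. Given $S$, the shares follow a mixture of the Dirichlet distributions with parameters $\ba$ and $(a_1+1,a_2,\ldots,a_n)$. Passing from the first to the second multiplies the $t$th moment of the product of the shares by
\[
\frac{(a_1+t)\,A}{a_1\,(A+nt)}=1 .
\]
Thus $\overline X_n$ is independent of the ratio of the geometric mean to the arithmetic mean, although neither (G) nor (L) holds.

\smallskip
{\bf Question.} {\it For which feasible definite statistics $Z_n$ of degree $1$ does Theorem 1 remain true with $Z_n$ in place of $X_{(n)}$?}

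\smallskip
Our proof does not answer this, because the identities (1) and (2) are special to the maximum. We expect a positive answer for the two statistics which appear in the conjectures of [13]. In both statements below, $n\ge3$ and $X_1,\ldots,X_n$ are independent, positive and non-degenerate.

\smallskip
{\bf Conjecture 1.} {\it If $\overline X_n\ind(X_{(n)}-X_{(1)})/\,\overline X_n$, then {\rm(G)} or {\rm(L)} holds.}

\smallskip
{\bf Conjecture 2.} {\it If $\overline X_n\ind\sum_{i<j}|X_i-X_j|/\,\overline X_n$, then {\rm(G)} or {\rm(L)} holds.}

\bigskip
\begin{center}
REFERENCES
\end{center}

\noindent
1. D.\,V. Anosov, ``On an integral equation from statistics", {\it Vestnik Leningrad State Univ., Ser. III Math. Mech. Astron.} {\bf 19} (1964), 151--154. (In Russian)

\noindent
2. N.\,H. Bingham, C.\,M. Goldie, J.\,L. Teugels, {\it Regular Variation}, Cambridge Univ. Press, Cambridge, 1987.

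\noindent
3. W.\,G. Cochran, ``The distribution of the largest of a set of estimated variances as a fraction of their total", {\it Ann. Eugenics} {\bf 11} (1941), 47--52.

\noindent
4. E.\,A. Coddington, N. Levinson, {\it Theory of Ordinary Differential Equations}, McGraw-Hill, New York, 1955.

\noindent
5. R.\,A. Fisher, ``Tests of significance in harmonic analysis", {\it Proc. Roy. Soc. London, Ser. A} {\bf 125} (1929), 54--59.

\noindent
6. R. Ger, J. Misiewicz, J. Weso{\l}owski, ``The Lukacs theorem and the Olkin--Baker equation", arXiv:1112.1226 (2011). (A proof of the classical result for positive densities.)

\noindent
7. C.-Y. Hu, G.\,D. Lin, ``Characterizations of the normal distribution via the independence of the sample mean and the feasible definite statistics with ordered arguments", {\it Ann. Inst. Statist. Math.} {\bf 74} (2022), 473--488.

\noindent
8. T.-Y. Hwang, C.-Y. Hu, ``On a characterization of the gamma distribution: the independence of the sample mean and the sample coefficient of variation", {\it Ann. Inst. Statist. Math.} {\bf 51} (1999), 749--753.

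\noindent
9. T.-Y. Hwang, C.-Y. Hu, ``On some characterizations of population distributions", {\it Taiwanese J. Math.} {\bf 4} (2000), 427--437.

\noindent
10. A. Kagan, R.\,G. Laha, V. Rohatgi, ``Independence of the sum and absolute difference of independent random variables does not imply their normality", {\it Math. Methods Statist.} {\bf 6} (1997), 263--265.

\noindent
11. L.\,B. Klebanov, ``A remark on independence of a tubular statistic and the sample mean", {\it Theory Probab. Appl.} {\bf 16} (1971), 732--733.

\noindent
12. T. Levi-Civita, ``Sulle funzioni che ammettono una formula d'addizione del tipo $f(x+y)=\sum_1^nX_i(x)Y_i(y)$", {\it Atti Accad. Naz. Lincei Rend.} (5) {\bf 22} (1913), 181--183.

\noindent
13. G.\,D. Lin, J.\,M. Stoyanov, ``New characterizations of the gamma distribution via independence of two statistics by using Anosov's theorem", arXiv:2207.11473 (2022).

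\noindent
14. D.\,V. Lindley, ``Fiducial distributions and Bayes' theorem", {\it J. Roy. Statist. Soc., Ser. B} {\bf 20} (1958), 102--107.

\noindent
15. Yu.\,V. Linnik, I.\,V. Ostrovskii, {\it Decomposition of Random Variables and Vectors}, Amer. Math. Soc., Providence (RI), 1977.

\noindent
16. E. Lukacs, ``A characterization of the gamma distribution", {\it Ann. Math. Statist.} {\bf 26} (1955), 319--324.

\noindent
17. F.\,W.\,J. Olver, D.\,W. Lozier, R.\,F. Boisvert, C.\,W. Clark (eds.), {\it NIST Handbook of Mathematical Functions}, Cambridge Univ. Press, Cambridge, 2010.

\noindent
18. D.\,V. Widder, {\it The Laplace Transform}, Princeton Univ. Press, Princeton (NJ), 1941.

\noindent
19. H. Zakerzadeh, A. Dolati, ``Generalized Lindley distribution", {\it J. Math. Extension} {\bf 3} (2009), no. 2, 13--25.

\end{document}
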